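# Euler's Elastica in High Dimensions: Collapse to Total Variation and a Curvature Threshold for Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin et al. (2015) regularize classifiers on $[0,1]^d$ by Euler's elastica energy, which adds the squared mean curvature of the level sets, with a weight $b$, to the total variation (TV). We study what this term can contribute as $d\to\infty$. With no boundary condition, every function bounded by 1 with TV at most $M$, where $M\ge1$, lies within $L^1$ distance $O(M\sqrt{\log d}/d)$ of a function with elastica energy at most $M$, however large $b$ is. This order is sharp for $b\ge1/d$ and $M\le d^{1/4}$. At a fixed regularization parameter, the continuous elastica and TV models therefore have asymptotically the same solution for every target bounded by 1.

A Neumann boundary condition prevents this collapse. For fixed $b,M$, uniform inputs and $d^k\ll n\ll d^{k+1}$ samples, however, the minimax classification risk remains within an absolute factor of that of TV.

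Finally we add to the energy the squared Schatten $q$-norm of the second fundamental form, and find a threshold at $q=2$ under the Neumann condition and uniform inputs. For $1\le q<2$, a bounded function of bounded energy is close to a function of boundedly many coordinates, and the minimax risk vanishes exactly when $n/\log d\to\infty$. For $q\ge2$, no polynomial sample size suffices.

**Keywords:** Euler's elastica, total variation, minimax lower bounds, minimal hypersurfaces, juntas, curse of dimensionality

## 1. Introduction

Total variation and Euler's elastica are standard regularizers for images (Chan et al., 2002). Lin et al. (2015) asked whether their success carries over to high-dimensional supervised learning. They scaled the data into a hypercube and replaced the curvature of a level curve by the mean curvature $\kappa$ of a level hypersurface. They also argued that the boundary of the cube matters little in high dimensions. Their theory gives no rates, so it leaves open how much the curvature term can gain over TV.

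The elastica functional has been analyzed in fixed dimension by Ambrosio and Masnou (2003) and Leonardi and Masnou (2009). High-dimensional learning theory has concentrated on first-order constraints. Klivans et al. (2008) showed that bounded Gaussian surface area $\Gamma$ permits learning to accuracy $\varepsilon$. Pesenti et al. (2026) improved the complexity to $d^{\tilde O(\Gamma^2/\varepsilon^2)}$, nearly matching the statistical query bound of Diakonikolas et al. (2021). Bizeul and Klartag (2025) estimated the entropy of Lipschitz classes. These lower bounds impose no constraint on curvature, so they do not apply to the much more restrictive elastica classes. We know of no earlier comparison of elastica with TV as $d$ grows.

This paper makes three contributions.

1. **Collapse at a sharp rate.** Without a boundary condition, as in the existence theory of Lin et al. (2015), the elastica ball approximates the TV ball within order $\sqrt{\log d}/d$, uniformly in $b$ (Theorems 2 and 6). The boundary is responsible: under the Neumann condition, the gap is bounded below independently of $d$.

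2. **A lower bound for every learner.** With uniform inputs and $o(d^{k+1})$ samples, the minimax excess risk over an elastica ball of radius $M\ge1$ is asymptotically at least $\frac12\min\{1,M/\sqrt{2\pi(k+1)}\}$. For fixed $b$, this holds with or without the Neumann condition. Up to an absolute factor, TV alone attains it once $n\gg d^k$ (Theorem 7).

3. **The curvature that does help.** Mean curvature is the trace of the second fundamental form. Under the Neumann condition, also penalizing its Schatten $q$-norm with $q<2$ reduces the sample size needed for fixed accuracy to $O(\log d)$ (Theorem 9). This fails for every $q\ge2$. In the plane, all these penalties are Euler's energy.

The first result replaces a function by an almost least-gradient function with the same boundary values, a classical object (Sternberg et al., 1992). The second uses random polynomials, a standard source of lower bounds, together with the observation that their nodal sets are almost minimal in high dimensions. The third ends with the hypercontractive argument of Friedgut (1998), in the continuous form developed by Austin (2016) and Bouyrie (2017). Those theorems assume a bound on the sum of the coordinate influences, which TV does not supply uniformly in $d$. Our new step derives an influence bound from curvature.

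Section 2 fixes notation. Sections 3, 4 and 5 prove the three results, and Section 6 concludes.

## 2. Preliminaries

Let $\Omega=(0,1)^d$ with $d\ge2$. "Smooth" means $C^\infty$ on $\overline\Omega$. Integrals are over $\Omega$ unless indicated, and $c,C$ are positive constants, absolute unless indicated.

### 2.1 Total Variation

Write $\mathrm{TV}(u)=\int|\nabla u|$. Extend functions by even reflection to the torus $(\mathbb R/2\mathbb Z)^d$, with normalized measure. The heat semigroup is $P_tu(x)=\mathbb E\,u(x+\sqrt{2t}\,G)$, where $G$ is standard Gaussian. For $x$ uniform and independent of $G$, we have the elementary bounds

$$\mathrm{TV}(P_tu)\le \mathrm{TV}(u),\quad \mathbb E|u(x+\sqrt{2t}\,G)-u(x)|\le2\sqrt t\,\mathrm{TV}(u),\quad |\nabla P_tu|\le\frac{\|u\|_\infty}{\sqrt t}.\tag{1}$$

Hypercontractivity on the circle (Weissler, 1980) tensorizes. For every $g$ on the torus, it gives

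$$\|P_tg\|_2\le\|g\|_{1+e^{-2\pi^2t}}.\tag{2}$$

### 2.2 Euler's Elastica

Let $H(u)$ be the Hessian. Where $\nabla u\ne0$, put

$$N=\frac{\nabla u}{|\nabla u|},\qquad \Pi=I-N\otimes N,\qquad A=\frac{\Pi H(u)\Pi}{|\nabla u|},\qquad\kappa=\operatorname{tr}A=\nabla\cdot N.$$

Thus $A$ is the second fundamental form of the level set. Its Schatten norm $\|A\|_q$ is the $\ell^q$ norm of the principal curvatures. With integrands set to zero where $\nabla u=0$, define

$$J_b(u)=\int(1+b\kappa^2)|\nabla u|,\qquad J_{b,q}(u)=\int\big(1+b\kappa^2+b\|A\|_q^2\big)|\nabla u|.$$

The first is the regularizer of Lin et al. (2015). When $d=2$, we have $J_{b,q}=J_{2b}$ for every $q$.

Call $u$ *Neumann* if $\partial_iu=0$ on the faces $x_i\in\{0,1\}$ for every $i$. We need two cases of integration by parts on level sets (compare Hutchinson, 1986). They are derived in Appendix A.

**Lemma 1** *Let $u$ be smooth.*

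*(1) Let $X$ be a smooth vector field. Suppose that $X$ has compact support in $\Omega$, or that $X$ is tangent to $\partial\Omega$ and $u$ is Neumann. Then*

$$\int(\nabla\cdot X-N\cdot DX\,N)|\nabla u|=\int\kappa\,(X\cdot N)|\nabla u|.$$

*(2) If $u$ is Neumann and $B=\operatorname{diag}(g_1,\dots,g_d)$ is smooth, then*

$$-\sum_i\int\partial_ig_i\,\partial_iu=\int\Big(\operatorname{tr}(BA)-\kappa\,N\cdot BN-\sum_iN_i^2\,(N\cdot\nabla g_i)\Big)|\nabla u|.$$

### 2.3 Problem Setup

Throughout, $M\ge1$. We use three classes:

- $\mathcal F_d(M,b)$ consists of the smooth $u$ with $|u|\le1$ and $J_b(u)\le M$.
- $\mathcal N_d(M,b)$ consists of its Neumann members.
- $\mathcal N_d(M,b,q)$ consists of the members of $\mathcal N_d(M,b)$ with $J_{b,q}(u)\le M$.

All are contained in the TV ball $\mathcal F_d(M,0)$. Write $\operatorname{gap}(\mathcal G,\mathcal G')=\sup_{u\in\mathcal G}\inf_{v\in\mathcal G'}\|u-v\|_1$.

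A learner receives $n$ independent pairs $(x,y)$, with $x$ uniform on $\Omega$, $y\in\{-1,1\}$ and $\mathbb E[y\mid x]=f(x)$. A classifier $g:\Omega\to\{-1,1\}$ has excess risk $\mathcal E_f(g)=\frac12\int(|f|-fg)$. The minimax risk is

$$\mathcal R_n(\mathcal G)=\inf_{\hat g}\sup_{f\in\mathcal G}\mathbb E\,\mathcal E_f(\hat g).$$

Random guessing shows that $\mathcal R_n\le\frac12$. Also $\mathcal E_f(\operatorname{sign}v)\le\|f-v\|_1$. Hence, if $V$ is a finite $\varepsilon$-net of $\mathcal G$ in $L^1$, empirical risk minimization over the signs of its members gives

$$\mathcal R_n(\mathcal G)\le\varepsilon+C\sqrt{\log(2|V|)/n}.\tag{3}$$

## 3. Collapse of Elastica to Total Variation

### 3.1 Removing the Curvature

**Theorem 2 (Collapse)** *Let $d\ge27$ and $b\ge0$, and let $u$ be smooth with $|u|\le1$. There is a smooth $v$ with $|v|\le1$ such that*

$$J_b(v)\le\mathrm{TV}(u),\qquad\|u-v\|_1\le\frac{16\,\mathrm{TV}(u)\sqrt{\log d}+5}{d}.$$

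*In particular, $\operatorname{gap}(\mathcal F_d(M,0),\mathcal F_d(M,b))\le20M\sqrt{\log d}/d$.*

The proof rests on two lemmas. The first says that boundary values nearly determine a function of moderate variation.

**Lemma 3** *If $d\ge27$ and $w$ is Lipschitz and vanishes on $\partial\Omega$, then*

$$\|w\|_1\le\frac{8\sqrt{\log d}}d\,\mathrm{TV}(w)+\frac2d\|w\|_\infty.$$

**Proof** Put $\mu=8\log d\le d$ and $a=\mu/d$. Define a vector field by $Z_i(x)=-(1-x_i/a)_+$, and let $K(x)=\#\{i:x_i<a\}$. Then $|Z|^2\le K$, and $DZ$ is positive semidefinite with trace $K/a$.

Let $\tilde Z$ be the nearest-point projection of $Z$ onto the ball of radius $\sqrt{2\mu}$. This projection has a symmetric positive semidefinite Jacobian, so $\nabla\cdot\tilde Z\ge0$ almost everywhere. On $E=\{\mu/2\le K<2\mu\}$ we have $\nabla\cdot\tilde Z=K/a\ge d/2$. Therefore

$$\frac d2\int_E|w|\le\int|w|\,\nabla\cdot\tilde Z=-\int\tilde Z\cdot\nabla|w|\le\sqrt{2\mu}\,\mathrm{TV}(w).$$

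The variable $K$ is binomial with mean $\mu$. Chernoff's bounds give $|\Omega\setminus E|\le2e^{-\mu/8}=2/d$. ■

The second lemma gives a bound that does not depend on the size of the solution.

**Lemma 4** *Let $U\supset\overline\Omega$ be bounded and open. Every $w\in C^\infty(U)$ solving the minimal surface equation $\nabla\cdot\big(\nabla w/\sqrt{1+|\nabla w|^2}\big)=0$ satisfies*

$$\int_\Omega\kappa^2|\nabla w|\le C(U,d),$$

*where $\kappa$ is the mean curvature of the level sets of $w$.*

**Proof** Let $\Sigma\subset\mathbb R^{d+1}$ be the graph of $w$, with area measure $\sigma$ and second fundamental form $S$. Its unit normal is $(-m,\zeta)$, where $\zeta=(1+|\nabla w|^2)^{-1/2}$ and $m=\zeta\nabla w$. Put $\rho=|m|$. Then $dx=\zeta\,d\sigma$ and $|\nabla w|\,dx=\rho\,d\sigma$. Minimality gives the Jacobi equations

$$\Delta_\Sigma\zeta=-|S|^2\zeta,\qquad\Delta_\Sigma m=-|S|^2m.$$

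Fix $\phi\in C_c^\infty(U)$ with $0\le\phi\le1$ and $\phi=1$ on $\Omega$, and regard it as a function on $\mathbb R^{d+1}$. By minimality, $\Delta_\Sigma\phi$ is the trace of its Hessian on the tangent plane. So $|\nabla_\Sigma\phi|$ and $|\Delta_\Sigma\phi|$ are bounded independently of $w$. Below, $C=C(U,d)$ and integrals are over $\Sigma$.

A. Since $\int\zeta\,d\sigma=|U|$, the first Jacobi equation gives

$$\int\phi\zeta|S|^2=-\int\zeta\Delta_\Sigma\phi\le C,\qquad\int\phi|\nabla_\Sigma\zeta|^2=\frac12\int\zeta^2\Delta_\Sigma\phi+\int\phi\zeta^2|S|^2\le C.\tag{4}$$

B. Consider the region $\rho\ge1/2$. The equation $\nabla\cdot(\rho N)=0$ and the identity $\rho^2+\zeta^2=1$ give $\rho^2\kappa=\zeta\,N\cdot\nabla\zeta$. The right side is the derivative of $\zeta$ along the unit tangent vector $(\zeta N,\rho)$ of $\Sigma$. Hence $\kappa^2\rho\le8|\nabla_\Sigma\zeta|^2$, and (4) bounds the contribution of this region.

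C. Put $\rho_\epsilon=(\rho^2+\epsilon^2)^{1/2}$. The second Jacobi equation gives

$$\frac{|\nabla_\Sigma m|^2-|\nabla_\Sigma\rho_\epsilon|^2}{\rho_\epsilon}\le\Delta_\Sigma\rho_\epsilon+|S|^2.$$

The left side is nonnegative. Where $\rho>0$, it is at least $\rho^2|\nabla_\Sigma N|^2/\rho_\epsilon$. Multiply by $\phi^2\zeta^2$, integrate by parts, and use $|\nabla_\Sigma\zeta|,|\nabla_\Sigma\rho_\epsilon|\le|S|$. Letting $\epsilon\to0$, we obtain

$$\int_{\{\rho>0\}}\phi^2\zeta^2\rho|\nabla_\Sigma N|^2\le C\int\phi\zeta(1+|S|^2)\le C.$$

Every horizontal vector orthogonal to $N$ is tangent to $\Sigma$, so $\kappa^2\le(d-1)|\nabla_\Sigma N|^2$. Since $\zeta^2\ge3/4$ where $\rho<1/2$, this bounds the remaining contribution. ■

**Proof of Theorem 2** We may assume $\mathrm{TV}(u)>0$. Extend $u$ smoothly to $\mathbb R^d$. Given $\eta>0$, choose a smooth convex domain $U$ with $\overline\Omega\subset U\subset(-\eta,1+\eta)^d$ such that

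$$\sup_U|u|\le1+\eta,\qquad\int_U|\nabla u|\le\mathrm{TV}(u)+\eta.$$

On a bounded smooth domain whose boundary has nonnegative mean curvature, the minimal surface equation has a smooth solution for arbitrary smooth boundary data (Jenkins and Serrin, 1968). Let $w$ be the solution with data $u/\delta$, and put $v=\delta w$.

The maximum principle gives $|v|\le1+\eta$. By convexity, $v$ minimizes $\int_U\sqrt{\delta^2+|\nabla v|^2}$ among functions with its boundary values. Thus

$$\int_U|\nabla v|\le\mathrm{TV}(u)+\eta+\delta|U|.$$

The functions $v$ and $w$ have the same level sets, so Lemma 4 gives $\int_\Omega\kappa^2|\nabla v|\le\delta\,C(U,d)$. For small $\delta$, we therefore have $J_b(v)\le\mathrm{TV}(u)+2\eta$.

Extend $u-v$ by zero outside $U$ and apply Lemma 3, rescaled to $(-\eta,1+\eta)^d$. As $\eta\to0$ with $d$ fixed,

$$\|u-v\|_1\le\frac{16\,\mathrm{TV}(u)\sqrt{\log d}+4}d+o(1).$$

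Since $J_b$ is positively homogeneous, multiplying $v$ by a factor $1-o(1)$ achieves both $|v|\le1$ and $J_b(v)\le\mathrm{TV}(u)$. ■

Now consider the continuous model of Lin et al. (2015, Equation 14):

$$E_b[u]=\lambda J_b(u)+\tfrac12\|u-y\|_2^2.$$

**Corollary 5 (The Two Models Agree)** *Let $d\ge27$, $\lambda>0$, $b\ge0$, and let $y$ be measurable with $|y|\le1$. Let $\hat u\in\mathrm{BV}(\Omega)$ minimize the TV model $E_0$. If $u$ is smooth and $E_b[u]$ is within $\eta$ of the infimum over smooth functions, then*

$$\|u-\hat u\|_2^2\le\frac{32\sqrt{\log d}}{\lambda d}+\frac{20}d+2\eta.$$

**Proof** Truncation gives $|\hat u|\le1$, and comparison with zero gives $\mathrm{TV}(\hat u)\le1/(2\lambda)$. Apply Theorem 2 to $P_t\hat u$. The resulting $v$ satisfies $E_b[v]\le E_0[P_t\hat u]+2\|v-P_t\hat u\|_1$. Letting $t\to0$ gives

$$\inf E_b\le E_0[\hat u]+\frac{16\sqrt{\log d}}{\lambda d}+\frac{10}d.$$

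By strong convexity, $\frac12\|u-\hat u\|_2^2\le E_0[u]-E_0[\hat u]\le E_b[u]-E_0[\hat u]$. ■

### 3.2 Sharpness and the Boundary Condition

**Theorem 6 (Sharpness)** *There are absolute constants $c,d_0>0$ with the following properties.*

*(1) If $d\ge d_0$, $b\ge1/d$ and $1\le M\le d^{1/4}$, then*

$$\operatorname{gap}(\mathcal F_d(M,0),\mathcal F_d(M,b))\ge cM\sqrt{\log d}/d.$$

*(2) For all $d\ge2$, $b>0$ and $M\ge1$,*

$$\operatorname{gap}(\mathcal N_d(M,0),\mathcal N_d(M,b))\ge c\min\{1,M\sqrt b\}.$$

**Proof** We place thin cylinders in the part of the cube far from the boundary. Write $x=(x',z)$, with $x'\in\mathbb R^2$.

A. Fix a smooth $g$ supported in $(1/2,3/2)$, with $0\le g\le1$ and $g(r)=1$ only at $r=1$. Put $X_0(x')=g(|x'|)x'/|x'|$, regarded as a field in $\mathbb R^d$. There is an absolute $C_0$ such that, for all $\chi\in[0,1]$ and all unit vectors $N$,

$$\chi\,(\nabla\cdot X_0-N\cdot DX_0\,N)\ge\tfrac12-C_0(1-\chi X_0\cdot N).\tag{5}$$

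Indeed, the left side equals 1 when $\chi X_0\cdot N=1$. Only two components of $N$ occur, so (5) follows by compactness. Fix an absolute $\eta>0$ with $(1-3\eta)/2-3C_0\eta\ge1/3$.

For large $R$, place at least $R^2/20$ disjoint discs of radius $2/R$ in the unit square, with centers $c_j$. Let $\omega$ be a smooth nondecreasing function rising from $-1$ to $0$, with $\omega'$ supported in $\{g\ge1-\eta\}$. Define

$$u_0(x')=\sum_j\omega(R|x'-c_j|).$$

Then $|u_0|\le1$ and $\int|\nabla u_0|\ge R/10$.

B. For (1), put $s=(\log d)/(10d)$. Choose $0\le h\le1$ to be the square of a smooth function, supported in $[s,1-s]$ and equal to 1 on $[2s,1-2s]$, with $\int_0^1h'^2/h\le C/s$. Let $\psi(z)=\prod_ih(z_i)$. For large $d$, the Cauchy–Schwarz inequality and the product structure give

$$\int\psi\ge(1-4s)^d\ge d^{-1/2},\qquad\int|\nabla\psi|\le C\sqrt{d/s}\int\psi.$$

Take $R=C_1d/\sqrt{\log d}$, with $C_1$ so large that $\int|\nabla\psi|\le(\eta R/10)\int\psi$.

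Choose a smooth $\chi(z)\in[0,1]$, compactly supported in $(0,1)^{d-2}$, equal to 1 on $[s,1-s]^{d-2}$, and with $|\nabla\chi|\le C/s=o(R)$. A mollified function of the distance to the boundary will do. Set

$$T=\int\psi\cdot\int|\nabla u_0|,\qquad u=\frac{M\psi u_0}{(1+\eta)T},\qquad X=\chi(z)\sum_jX_0(R(x'-c_j)).$$

For large $d$ we have $T\ge R/(10\sqrt d)\ge M$, so $|u|\le1$. Moreover,

$$\mathrm{TV}(u)\le M,\qquad\int X\cdot\nabla u\ge(1-2\eta)M,\qquad|X|\le1,\qquad|\nabla\cdot X|\le C_2R.$$

C. Suppose that $v\in\mathcal F_d(M,b)$ and $\|u-v\|_1\le\eta M/(C_2R)$. Integration by parts gives $\int X\cdot\nabla v\ge(1-3\eta)M$. With $N$ now the normal of $v$, it follows that

$$\mathrm{TV}(v)\ge(1-3\eta)M,\qquad\int(1-X\cdot N)|\nabla v|\le3\eta M.$$

By (5) and Lemma 1(1), for large $d$,

$$\frac{RM}4\le\frac{RM}3-M\|\nabla\chi\|_\infty\le\int\kappa\,(X\cdot N)|\nabla v|\le\frac{J_b(v)}{2\sqrt b}\le\frac M{2\sqrt b}.$$

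Thus $R\sqrt b\le2$, which is false for $b\ge1/d$ and large $d$. This proves (1).

D. For (2), take $\psi=\chi=1$ and $R=\max\{C,10M,3/\sqrt b\}$. Then $u$ is Neumann and $X$ is tangent to $\partial\Omega$. Step C applies to every Neumann $v$ and gives a gap of at least $\eta M/(C_2R)$. ■

## 4. Lower Bounds for Classification

Theorem 6(2) leaves open whether enforcing the boundary condition gives a statistical advantage. The next theorem bounds that advantage by a constant factor at the stated sample sizes.

**Theorem 7 (Curse of Dimensionality)** *Fix $M\ge1$, $b\ge0$ and an integer $k\ge1$. Let $d\to\infty$ and $n=n(d)$.*

*(1) Suppose $n=o(d^{k+1})$. Let $\mathcal G_d$ be $\mathcal N_d(M,b)$, or $\mathcal N_d(M,b,q)$ with fixed $2<q\le\infty$, or $\mathcal F_d(M,b_d)$ with an arbitrary sequence $b_d\ge0$. Then*

$$\liminf\mathcal R_n(\mathcal G_d)\ge\frac12\min\Big\{1,\frac M{\sqrt{2\pi(k+1)}}\Big\}.$$

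*(2) If $n=o(d^{k+1})$, then*

$$\liminf\mathcal R_n(\mathcal N_d(M,b,2))\ge c\min\Big\{1,\frac{M}{(1+b)k^{3/2}}\Big\}.$$

*(3) If $n/d^k\to\infty$, then $\limsup\mathcal R_n(\mathcal F_d(M,0))\le CM/\sqrt k$.*

Part (3) concerns TV alone and is included for comparison. It is proved in Appendix B.

**Proof of (1) and (2)** Put $r=k+1$, $\ell=\lfloor d/r\rfloor$ and $\Lambda=\pi^2r$. Take disjoint blocks $I_1,\dots,I_r$ of $\ell$ coordinates each. With $e(t)=\sqrt2\cos\pi t$ and independent standard Gaussian coefficients $\theta$, define

$$p(x)=\ell^{-r/2}\sum_{i_1\in I_1,\dots,i_r\in I_r}\theta_{i_1\dots i_r}\,e(x_{i_1})\cdots e(x_{i_r}).$$

This function is Neumann and satisfies $\Delta p=-\Lambda p$. In step A, constants may depend on $r$, and moments refer to the joint law of $(\theta,x)$.

A. *Three properties of $p$.* First, given $x$, the derivatives $\partial_ip$ with $i\in I_a$ are independent centered Gaussians. Hence $\sum_{i\in I_a}(\partial_ip)^2$ has the law of

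$$\pi^2\Big(\frac1\ell\sum_{i\in I_a}2\sin^2(\pi x_i)\,G_i^2\Big)\prod_{a'\ne a}\Big(\frac1\ell\sum_{j\in I_{a'}}e(x_j)^2\Big),$$

where the $G_i$ are standard Gaussians independent of $x$. By the law of large numbers, $|\nabla p|^2\to\Lambda$ in probability. All positive moments are bounded.

So are all negative moments, for large $d$. Indeed, each average above has i.i.d. terms $\xi_i$ with $\mathbb E\xi_1^{-1/4}<\infty$. For $\ell\ge4s>0$, the arithmetic–geometric mean inequality gives

$$\mathbb E\Big(\ell^{-1}\sum_i\xi_i\Big)^{-s}\le(\mathbb E\xi_1^{-s/\ell})^\ell\le(\mathbb E\xi_1^{-1/4})^{4s}.$$

Consequently $|\nabla p|^{\pm1}\to\Lambda^{\pm1/2}$ in every $L^s$ with $s<\infty$.

Second, given $x$, the Hessian $H(p)$ consists of a diagonal and $r(r-1)$ blocks of size $\ell\times\ell$. The diagonal entries are centered Gaussians of variance $O(1/\ell)$. Each block has independent centered Gaussian entries of variance $O(\ell^{-2})$. The Schatten norm $\|H(p)\|_2$ therefore has bounded moments. The usual net bound for Gaussian matrices shows that the operator norm $\|H(p)\|_\infty$ is $O(\sqrt{\log\ell/\ell})$ in every $L^s$. By interpolation, $\|H(p)\|_q\to0$ in every $L^s$ when $q>2$.

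Third, for Lipschitz $F$ and a standard Gaussian $Z$,

$$\int F(p)\,dx\to\mathbb EF(Z)\quad\text{in probability}.$$

The means converge because, given $x$, $p$ is centered Gaussian with a bounded variance that tends to 1 in probability. The integral concentrates because it is $\operatorname{Lip}(F)\,\ell^{-r/2}$-Lipschitz in $\theta$.

B. *The hard targets.* Let $\varphi$ be smooth, odd and nondecreasing, and equal to the sign function outside $[-\eta,\eta]$. Then $\mathbb E\varphi'(Z)\le\sqrt{2/\pi}$. For $0<a\le1$, put $f_\theta=a\varphi(p)$. Where $\nabla f_\theta\ne0$,

$$|p|\le\eta,\qquad\kappa=-\frac{\Lambda p+N\cdot H(p)N}{|\nabla p|},\qquad\|A\|_q\le\frac{\|H(p)\|_q}{|\nabla p|}.$$

Write $o_P(1)$ for a term tending to zero in probability over $\theta$. Step A gives

$$\mathrm{TV}(f_\theta)\le a\sqrt{2\pi r}+o_P(1),\qquad\int\kappa^2|\nabla f_\theta|\le2a\Lambda^{3/2}\eta^2+o_P(1).$$

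For $q>2$, it also gives $\int\|A\|_q^2|\nabla f_\theta|=o_P(1)$. If $a<\min\{1,M/\sqrt{2\pi r}\}$ and $\eta$ is small, then $f_\theta\in\mathcal N_d(M,b,q)$ with probability tending to 1.

For $q=2$, take $\eta=1$ and $\|\varphi'\|_\infty\le2$. Since $\int\|H(p)\|_2^2=\Lambda^2\int p^2=\Lambda^2+o_P(1)$, we get

$$\int\|A\|_2^2|\nabla f_\theta|\le2a\Lambda^{3/2}+o_P(1).$$

Membership then holds with probability tending to 1 for $a=c\min\{1,M/((1+b)k^{3/2})\}$.

C. *No learner correlates with $f_\theta$.* Draw $\theta$ at random. Use $f_\theta$ as the target if it belongs to the class, and zero otherwise. Condition on the inputs and on the learner's randomization, both of which are independent of $\theta$. As the labels vary, the learner has at most $2^n$ possible outputs.

For each fixed classifier $g$, the function $\theta\mapsto\int g\varphi(p)$ is odd and $\|\varphi'\|_\infty\ell^{-r/2}$-Lipschitz. Gaussian concentration and the maximal inequality give

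$$\mathbb E\int\hat g\,\varphi(p)\le\|\varphi'\|_\infty\sqrt{2n\log2/\ell^r}\to0.$$

The average excess risk is therefore at least $\frac a2\mathbb E|\varphi(Z)|-o(1)$. This proves (2). Letting $\eta\to0$ and $a\uparrow\min\{1,M/\sqrt{2\pi r}\}$ proves (1) for the Neumann classes.

D. *Arbitrary weights.* When $f_\theta\in\mathcal F_d(M,0)$, Theorem 2 supplies $v_\theta\in\mathcal F_d(M,b_d)$ with $\|v_\theta-f_\theta\|_1=o(1)$ uniformly. It can be chosen measurably from a countable dense subset. Use $v_\theta$ as the target instead. The bound in step C does not depend on how the labels are generated, and $|\mathcal E_{v_\theta}-\mathcal E_{f_\theta}|\le\|v_\theta-f_\theta\|_1$. The same lower bound follows. ■

## 5. Schatten Curvature Below the Threshold

The targets of Section 4 spread their curvature over many directions. Schatten norms with $q<2$ penalize this. The key estimate converts curvature into a bound on coordinate influences.

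**Lemma 8 (Curvature Controls Influences)** *Let $1\le q<2$, $b>0$ and $u\in\mathcal N_d(M,b,q)$. For every $t>0$,*

$$\Big(\sum_i\|\partial_iP_tu\|_1^q\Big)^{1/q}\le M\big(b^{-1/2}+t^{-1/2}\big).$$

**Proof** Let $q'$ be the conjugate exponent. Take any measurable $h:\Omega\to\mathbb R^d$ with $\|h(x)\|_{\ell^{q'}}\le1$, and put $g_i=P_th_i$. Then $\|g(x)\|_{\ell^{q'}}\le1$, and $|\nabla g_i|\le t^{-1/2}$ by (1).

Since $u$ is Neumann, its even extension is $C^{1,1}$, and

$$\sum_i\int h_i\,\partial_i^2P_tu=\sum_i\int g_i\,\partial_i^2u=-\sum_i\int\partial_ig_i\,\partial_iu.$$

By Lemma 1(2) and Hölder's inequality for Schatten norms, this is at most

$$\int\big(\|A\|_q+|\kappa|+t^{-1/2}\big)|\nabla u|\le M\big(b^{-1/2}+t^{-1/2}\big).$$

Taking the supremum over $h$ bounds $\int\|(\partial_i^2P_tu)_i\|_{\ell^q}$ by the same quantity. Minkowski's inequality then bounds the $\ell^q$ norm of $(\|\partial_i^2P_tu\|_1)_i$. Finally, $\partial_iP_tu$ vanishes at $x_i=0$, so $\|\partial_iP_tu\|_1\le\|\partial_i^2P_tu\|_1$. ■

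**Theorem 9 (Junta Structure and Learning)** *Fix $1\le q<2$, $b>0$ and $M\ge1$.*

*(1) For $0<\varepsilon\le1$, every $u\in\mathcal N_d(M,b,q)$ is within $L^1$ distance $\varepsilon$ of a $(6M/\varepsilon)$-Lipschitz function, bounded by 1, that depends on at most*

$$\exp\big(C(b,q)\,(M/\varepsilon)^2\log(2M/\varepsilon)\big)$$

*coordinates.*

*(2) As $d\to\infty$, $\mathcal R_n(\mathcal N_d(M,b,q))\to0$ if and only if $n/\log d\to\infty$.*

**Proof** A. Put $t=(\varepsilon/6M)^2$, $f=P_tu$, $\alpha_i=\|\partial_if\|_1$ and $K=M(b^{-1/2}+t^{-1/2})$. For $\tau>0$, let $S=\{i:\alpha_i>\tau\}$. Lemma 8 gives

$$|S|\le(K/\tau)^q,\qquad\sum_{i\notin S}\alpha_i^2\le\tau^{2-q}K^q.$$

Let $\beta=\tanh(\pi^2t)\ge t/2$. By (2) and interpolation between $L^1$ and $L^2$ on the torus,

$$\|\partial_iP_tf\|_2\le\alpha_i^\beta\|\partial_if\|_2^{1-\beta}.$$

Let $v$ be the average of $P_tf$ over the coordinates outside $S$. The Poincaré inequality in those coordinates, Hölder's inequality and (1) give

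$$\|P_tf-v\|_2^2\le\sum_{i\notin S}\|\partial_iP_tf\|_2^2\le\big(\tau^{2-q}K^q\big)^\beta\|\nabla f\|_2^{2(1-\beta)}\le\frac{(\tau^{2-q}K^q)^\beta}t.$$

Choose $\tau$ to make the last expression $\varepsilon^2/4$. Then

$$|S|\le\Big(K^2\big(4/(\varepsilon^2t)\big)^{1/\beta}\Big)^{q/(2-q)},$$

which has the stated form. By (1), $\|u-P_tf\|_1\le3M\sqrt t=\varepsilon/2$, and $v$ is $t^{-1/2}$-Lipschitz. This proves (1).

B. Fix $\varepsilon$. There are at most $d^{O(1)}$ choices of $S$. For each choice, the bounded Lipschitz functions of $x_S$ have an $\varepsilon$-net whose size does not depend on $d$. Thus (3) gives

$$\mathcal R_n\le2\varepsilon+C(\varepsilon,M,b,q)\sqrt{\log d/n}.$$

This proves sufficiency in (2).

C. Suppose that $n\le L\log d$ along a subsequence, with $L\ge1$. The targets $f_i=a\cos\pi x_i$, where $a=1/(2\sqrt L)$, have flat level sets and belong to the class. For $i\ne j$, every classifier satisfies

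$$\mathcal E_{f_i}(g)+\mathcal E_{f_j}(g)\ge\int_{\{f_if_j<0\}}\min\{|f_i|,|f_j|\}\ge ca.$$

The Kullback–Leibler divergence of the sample under $f_i$ from the sample under zero is at most $na^2\le\frac14\log d$. By Fano's inequality, any estimate of a uniformly random $i$ errs with probability at least $1/2$ when $d\ge16$. Hence $\mathcal R_n\ge ca/4$ along the subsequence. ■

## 6. Conclusion

Without a boundary condition, the mean curvature term of the elastica model disappears in high dimensions, at the sharp rate $\sqrt{\log d}/d$. With the Neumann condition it survives, but for fixed $b,M$ and $d^k\ll n\ll d^{k+1}$ it improves the minimax risk by at most an absolute factor. Adding Schatten curvature removes the curse of dimensionality in the Neumann classes exactly when $q<2$.

At $q=2$ we have not determined the order of the risk. For fixed $M,b$, it lies between constant multiples of $k^{-3/2}$ and $k^{-1/2}$. Theorem 9 needs its boundary condition, since $\tanh(d^{-1/2}\sum_i(x_i-\frac12))$ has flat level sets and is far from every function of boundedly many coordinates. All our results concern the continuous energies and Lebesgue measure. They make no claim about particular numerical solvers or about computational efficiency.

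## Appendix A: Integration by Parts on Level Sets

**Proof of Lemma 1** Write $H=H(u)$. Where $\nabla u\ne0$,

$$\nabla|\nabla u|=HN,\qquad|\nabla u|\,DN=\Pi H,\qquad|\nabla u|\,\kappa=\Delta u-N\cdot HN.$$

For (1), set $Y=|\nabla u|X-(X\cdot N)\nabla u$. These identities give

$$\nabla\cdot Y=|\nabla u|\big(\nabla\cdot X-N\cdot DX\,N-\kappa\,X\cdot N\big).$$

For (2), set $Y=B\nabla u-(N\cdot BN)\nabla u$. Decompose

$$\operatorname{tr}(BH)=|\nabla u|\operatorname{tr}(BA)+2BN\cdot\Pi HN+(N\cdot BN)(N\cdot HN).$$

The middle term cancels the derivatives falling on $N$ in $N\cdot BN$. Hence

$$\nabla\cdot Y=\sum_i\partial_ig_i\,\partial_iu+|\nabla u|\Big(\operatorname{tr}(BA)-\kappa\,N\cdot BN-\sum_iN_i^2(N\cdot\nabla g_i)\Big).$$

In both cases, $Y$ is a positively homogeneous function of $\nabla u$ of degree one, smooth away from zero. It therefore extends by zero to a Lipschitz field, whose divergence vanishes almost everywhere on $\{\nabla u=0\}$. The hypotheses make its normal component vanish on $\partial\Omega$, so $\int\nabla\cdot Y=0$. ■

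## Appendix B: The Upper Bound for Total Variation

**Proof of Theorem 7(3)** We use heat smoothing, as in Klivans et al. (2008) and Pesenti et al. (2026), after applying the Mazur map from $L^1$ to $L^2$. Let $W$ be the span of the cosine products with frequency $|m|^2\le k$. Its dimension is $D\le\binom{d+k}k$.

Consider a subset of $\mathcal F_d(M,0)$ with $L^1$ diameter at most $\delta$, where $\delta\ge1200M/\sqrt k$. Fix one member $u_0$. For each member $u$, put $w=u-u_0$ and $g=\operatorname{sign}(w)\sqrt{|w|}$. Then

$$\|g\|_2^2\le\delta,\qquad|g(x)-g(x')|^2\le2|w(x)-w(x')|.$$

By (1), $\langle g,(I-P_t)g\rangle\le4M\sqrt t$. Taking $t=1/(\pi^2k)$ shows that

$$\operatorname{dist}_{L^2}(g,W)^2\le3M/\sqrt k\le\delta/400.$$

Cover the ball of radius $\sqrt\delta$ in $W$ by $41^D$ balls of radius $\sqrt\delta/20$. If the projections of $g$ and $\tilde g$ lie in the same ball, then

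$$\|u-\tilde u\|_1\le\|g-\tilde g\|_2\big(\|g\|_2+\|\tilde g\|_2\big)\le2\delta/5.$$

The subset thus splits into $41^D$ parts of diameter at most $\delta/2$. Starting from $\delta=2$ and iterating gives a $(1200M/\sqrt k)$-net with logarithmic size at most $C(k)d^k$. Now apply (3). ■
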